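# Comparisons Suffice under a Positive Inverse Condition Number: Near-Optimal Linear Convergence without Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function has inverse condition number $\bar\mu>0$ if each of its subgradients has cosine at least $\bar\mu$ with the direction away from the minimizer. We show that every such function on $\mathbb R^n$, smooth or non-smooth, can be minimized at a linear rate using only comparisons of its values. Halving the distance to the minimizer takes $n\min\{n,\bar\mu^{-2}\}\,\mathrm{polylog}(n/\bar\mu)$ comparisons, and we prove a lower bound that matches up to logarithmic factors. Thus, once $1/\bar\mu$ exceeds $\sqrt n$, it affects the cost only polylogarithmically. No bound on the Lipschitz constant, growth, or curvature is needed. The main tool is a random window of geometrically decaying radius that finds a nearly flat piece of a rough, nonconvex level set.

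## 1. Introduction

We wish to locate the minimizer $x^*$ of a function $f$ that may be neither smooth nor convex. Goffin [9] and Shor [19] showed that normalized subgradient steps of geometrically decaying length converge linearly on well-conditioned convex functions. Davis et al. [6] extended this to sharp, weakly convex functions. Kim [15] observed that the argument needs only a *positive inverse condition number* $\bar\mu$, under which $O(\bar\mu^{-2})$ subgradients halve the distance to $x^*$.

This condition constrains the shape of the level sets and says nothing about the values attached to them. It is therefore natural to ask whether it suffices when we can only test whether $f(x)>f(x')$. Existing methods without derivatives use more structure. The reduction from membership to separation of Lee, Sidford, and Vempala [17] uses convexity. The comparison methods of [11] and [20] use, respectively, smoothness with strong convexity and a regularity radius of the level set. Lee and Valiant [16] minimize star-convex functions in polynomial time by exploiting the growth of $f$ along rays. A positive inverse condition number provides none of these. We know of no earlier method for this class whose cost is polynomial in $n$ and $\log(1/\bar\mu)$, even with exact function values.

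In this work, we determine the cost up to logarithmic factors. With probability $1-\delta$, our method reduces the distance to $x^*$ by a factor $2^k$ using
$$
O\Big(n\min\{n,\bar\mu^{-2}\}\;k\,\log^7\frac{nk}{\bar\mu\delta}\Big)
$$
comparisons (Theorem 3). Conversely, reducing it by a factor of ten requires $\Omega(n\min\{n,\bar\mu^{-2}\}/\log n)$ comparisons (Theorem 4). The dependence on $n$ is thus the same as for convex functions, where near-quadratic lower bounds were recently proved [14, 21]. A near-quadratic upper bound holds more generally for Borel functions that decrease toward every point of a small ball (Theorem 2).

The difficulty is to recover the normal of a level set that has no known scale of smoothness. We zoom in on it with a random Gaussian window. Every scale at which it fails to look like a hyperplane multiplies its apparent surface area. Since the total area is polynomial in $n/\bar\mu$, most scales must be nearly flat.

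The martingale behind this argument comes from stochastic proofs of Gaussian isoperimetry [2, 7]. Our contribution is to turn it into a cheap sampling procedure with a loss only logarithmic in the area. We also use a Bernoulli factory [13], sampling near a hyperplane as in active learning [1], and derivatives of Gaussian averages as cuts, as in [16].

*Notation:* $B(x,r)$ is the closed Euclidean ball, $[x,x']$ is a segment, and $\partial^\circ f$ is the Clarke differential [4]. We write $z$ for a standard Gaussian vector, $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $I(p)=\varphi(\Phi^{-1}(p))$. The letter $C$ denotes absolute constants, and $n\ge2$ throughout.

## 2. Assumptions for Linear Convergence

In this section, we state the inverse condition number assumption and isolate the consequence that our algorithms use. We are given $x_0$ and $R$ with $\|x_0-x^*\|\le R$.

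**Assumption 1 (Positive Inverse Condition Number).** The function $f$ is locally Lipschitz, and there is a known $\bar\mu\in(0,1]$ such that
$$
u\ne0\quad\text{and}\quad\langle u,x-x^*\rangle\ge\bar\mu\,\|u\|\,\|x-x^*\|
$$
for all $x\in B(x^*,4R)\setminus\{x^*\}$ and $u\in\partial^\circ f(x)$.

**Remark 1.** This is the condition of [15] for a single minimizer, imposed on a larger ball. The requirement $u\neq0$ cannot be dropped, since otherwise $f$ could be constant outside a tiny ball.

We say that $f$ *descends toward $Y$ on $D$* if $f(x')<f(x)$ whenever $x'\ne x$, $[x,x']\subseteq D$, and $x'\in[x,y]$ for some $y\in Y$. This property is invariant under affine changes of coordinates. By Lebourg's mean value theorem [4, Theorem 2.3.7], a locally Lipschitz $f$ has it whenever
$$
\langle u,x-y\rangle>0\qquad\text{for all }x\in D,\ u\in\partial^\circ f(x),\ y\in Y. \tag{1}
$$

**Assumption 2 (Descent toward a Ball).** The function $f$ is Borel. For a known $r\in(0,R]$ and some target set $G$, it descends toward $B(x^*,r)$ on $B(x_0,3R)\setminus G$.

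The next two lemmas give sufficient conditions.

**Lemma 1.** *Assumption 1 implies Assumption 2 with $G=B(x^*,\varepsilon)$ and $r=\bar\mu\varepsilon/2$, for any $\varepsilon\in(0,R]$.*

*Proof.* For $x\in B(x_0,3R)\setminus G$ and $y\in B(x^*,r)$, we have $\langle u,x-y\rangle\ge\|u\|(\bar\mu\varepsilon-r)>0$. Apply (1). ∎

**Lemma 2.** *If $f$ is $M$-Lipschitz and $\gamma$-quasar convex [10], then Assumption 2 holds with $G=\{f\le f(x^*)+\varepsilon\}$ and $r=\min\{R,\gamma\varepsilon/(2M)\}$.*

*Proof.* Outside $G$, we have $\langle u,x-y\rangle\ge\gamma(f(x)-f(x^*))-Mr>0$. Apply (1). ∎

**Example 1 (Accuracy in value is not enough).** Let $f(x)=\|x\|\exp\vartheta(x/\|x\|)$, where $\vartheta$ is any $\Lambda$-Lipschitz function on the sphere. Assumption 1 holds with $\bar\mu=(1+\Lambda^2)^{-1/2}$, but the slopes along different rays can differ by a factor $e^{\pi\Lambda}$. Certifying a small distance to $x^*$ through function values then takes $\Omega(1/\bar\mu)$ digits of accuracy. So although $f$ is star-convex, the bound of [16] for this task is polynomial in $1/\bar\mu$.

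## 3. Geometrically Decaying Window Design

In this section, we first obtain a normal direction from comparisons and then use it to minimize $f$.

Let $h$ be a $\{0,1\}$-valued function. A *window* is a pair $(c,\sigma)$, and we associate with it
$$
p=\mathbb E\,h(c+\sigma z),\qquad g=\mathbb E[h(c+\sigma z)z],\qquad b=\Phi^{-1}(p),\qquad s=\|g\|/I(p).
$$
For a unit vector $w$ and $\beta\in\mathbb R$, let $\ell(z)=\langle w,z\rangle+\beta$ and $H=\mathbf 1\{\ell>0\}$. Abbreviating $h(c+\sigma z)$ by $h$, we have
$$
D(w,\beta):=\mathbb E\big[|\ell|\,\mathbf 1\{h\ne H\}\big]=\mathbb E[(H-h)\ell]=\varphi(\beta)+\beta\Phi(\beta)-\langle w,g\rangle-\beta p. \tag{2}
$$
At $(w,\beta)=(g/\|g\|,b)$ this equals $I(p)(1-s)$. Hence $s\le1$, and $1-s$ measures how far $h$ is from a halfspace in the window.

Jensen's inequality gives $\|\mathbb E[z\mid A]\|^2\le2\log(1/\mathbb P(A))$ for every event $A$. In particular,
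$$
I(p)\le p\sqrt{2\log(1/p)}. \tag{3}
$$

We will accept windows with probability exactly proportional to $I(p)$. The following lemma does this without knowing $p$.

**Lemma 3.** *There is a random integer $\kappa\ge1$ with $\mathbb P(\kappa\ge k)\le C\sqrt{\log(2k)}/k$ and the following property. For every $p$, the sum of $2\kappa$ independent Bernoulli$(p)$ variables is odd with probability $I(p)/(2\varphi(0))$.*

*Proof.* The odd function $q(x)=\Phi^{-1}((1+x)/2)$ satisfies $q'(0)>0$ and $q''=q\,(q')^2$. By induction, its Taylor coefficients at $0$ are nonnegative. By Pringsheim's theorem, its series converges on $(-1,1)$. Since $\frac{d}{dx}I((1+x)/2)=-q(x)/2$, we get
$$
I(p)/\varphi(0)=1-\sum_{k\ge1}\alpha_k(2p-1)^{2k},\qquad\alpha_k\ge0 .
$$
Letting $p\to1$ shows $\sum_k\alpha_k=1$. Take $\mathbb P(\kappa=k)=\alpha_k$. Given $\kappa$, the sum is odd with probability $(1-(2p-1)^{2\kappa})/2$, which proves the property. At $p=1/(2k)$, the series gives $(1-e^{-2})\mathbb P(\kappa\ge k)\le I(p)/\varphi(0)$, and (3) gives the tail bound. ∎

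---

**Algorithm 1: Normal Direction from Comparisons**

**Input:** A function $F$ on $U=B(0,1)$ and an integer $L$.

Set $K=1000nL$, $\ \sigma_t=e^{-t/2}/K$, $\ \tau_0=1/(1000L)$, and $N=nL^4$. Run the following trial up to $20L$ times. Abandon a trial if it would query outside $U$, exceed $C_0nL^5$ comparisons, or meet an undefined expression. If no trial returns, return any unit vector.

1. Draw $x_{\rm ref}=\sigma_0z$, and let $h(x)=\mathbf 1\{F(x)>F(x_{\rm ref})\}$.
2. Draw $\tau$ uniformly from $[0,K]$. Let $0=t_0<t_1<\dots<t_J=\tau$ consist of $0$ and all positive numbers $\tau-j\tau_0$, $j\ge0$. Set $c=0$.
3. *(Zoom.)* For $j=0,\dots,J-1$, propose $c'=c+(\sigma_{t_j}^2-\sigma_{t_{j+1}}^2)^{1/2}z$, draw $\kappa$, and evaluate $h$ at $2\kappa$ independent points of the window $(c',\sigma_{t_{j+1}})$. Repeat with fresh proposals until these values have an odd sum, and then set $c=c'$.
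4. *(Estimate.)* Set $(w,\beta)=(e_1,0)$, and perform $L+1$ rounds of the following.
   - Let $\omega=\min\{1,\max\{|\ell|,1/n\}\}$ and $Z=\mathbb E[1/\omega(z)]$.
   - Draw $z_1,\dots,z_N$ independently, with density $1/(Z\omega)$ relative to the standard Gaussian.
   - Let $Y_i=Z\omega(z_i)\big(h(c+\sigma_\tau z_i)-H(z_i)\big)$.
   - Let $\hat p=\Phi(\beta)+\frac1N\sum_iY_i$ and $\hat g=\varphi(\beta)w+\frac1N\sum_iY_iz_i$.
   - Set $(w,\beta)=(\hat g/\|\hat g\|,\Phi^{-1}(\hat p))$.
5. *(Test.)* If $\|c\|\le1/2$ and the last round had $\frac1N\sum_iY_i^2\le10L/n$ and $\|\hat g\|\ge1/500$, return $v=\hat g/\|\hat g\|$.

---

Here and below, $C_0$, $C_1$, and $L_0$ are sufficiently large absolute constants.

**Theorem 1.** *Let $L\ge\max\{L_0,\log n\}$. Suppose that $F$ is Borel and descends toward $B(y_0,\rho)$ on $U$, where $\|y_0\|\le e^L$ and $\rho\ge e^{-L}$. Algorithm 1 makes $O(nL^6)$ comparisons, and with probability at least $1-e^{-L}$ its output satisfies*
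$$
\langle v,y_0\rangle\le500+\frac{\|y_0\|}{100n}-\frac\rho2 . \tag{4}
$$

*Proof.* See Appendix A. ∎

The error $\|y_0\|/n$ is what makes (4) useful. Plain averaging of about $n$ samples gives only $\|y_0\|/\sqrt n$. The zoom gains the missing factor, and the result is accurate enough for cuts through a centroid.

---

**Algorithm 2: Cutting Planes from Comparisons**

**Input:** $x_0$, $R$, $r$, and $\delta\in(0,1)$.

1. Set $L=\lceil C_1\log\frac{nR}{r\delta}\rceil$, $\ T=\lceil4n\log\frac{4\sqrt nR}{r}\rceil$, $\ \lambda=\frac{r}{10^4R}$, and $P_0=B(x_0,2R)$.
2. For $t=0,\dots,T-1$:
   - Let $m_t$ be the centroid of $P_t$, and let $A_t$ be the square root of its covariance matrix.
   - Obtain $v_t$ by applying Algorithm 1 to $F(\xi)=f(m_t+\lambda A_t\xi)$.
   - Set $P_{t+1}=\{y\in P_t:\langle v_t,A_t^{-1}(y-m_t)\rangle\le1/10\}$.
3. Return $m_0,\dots,m_{T-1}$.

---

**Theorem 2.** *Under Assumption 2, Algorithm 2 makes $O\big(n^2\log^7\frac{nR}{r\delta}\big)$ comparisons. With probability at least $1-\delta$, some $m_t$ is within distance $r$ of $G$.*

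*Proof.* We use three facts about a uniform point $W$ of a convex body with centroid $0$ and identity covariance:

- $\|W\|\le n+1$ [12].
- For a unit vector $v$, $\mathbb P(\langle v,W\rangle\le0)\le1-1/e$ [8].
- The density of $\langle v,W\rangle$ is at most $1$ [18].

By the last two, each cut multiplies the volume by at most $1-1/e+1/10<3/4$.

Call the $2n$ points $x^*\pm(r/2)e_j$ the vertices. They lie in $P_0$. Suppose that they lie in $P_t$ and that $\operatorname{dist}(m_t;G)>r$. Since $\|A_t\|\le2R$, the set $m_t+\lambda A_tU$ lies in $B(x_0,3R)\setminus G$.

For a vertex $y$, put $y_0=A_t^{-1}(y-m_t)/\lambda$. Then $\|y_0\|\le(n+1)/\lambda\le e^L$, and the map $\xi\mapsto m_t+\lambda A_t\xi$ sends $B(y_0,1)$ into $B(x^*,r)$. By Theorem 1, with probability at least $1-e^{-L}$,
$$
\langle v_t,A_t^{-1}(y-m_t)\rangle\le500\lambda+\frac{n+1}{100n}<\frac1{10}.
$$
Hence, except with probability $2nTe^{-L}\le\delta$, either some $m_t$ is within $r$ of $G$ or all vertices lie in $P_T$. In the second case, $P_T$ contains a ball of radius $r/(2\sqrt n)$. This is impossible, because $(3/4)^T<(r/(4\sqrt nR))^n$. ∎

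We can now prove the main result.

**Theorem 3.** *Under Assumption 1, for every integer $k\ge1$ and $\delta\in(0,1)$, a randomized algorithm finds $x$ with $\|x-x^*\|\le2^{-k}R$, with probability at least $1-\delta$, using*
$$
O\Big(n\min\{n,\bar\mu^{-2}\}\;k\,\log^7\frac{nk}{\bar\mu\delta}\Big)
$$
*comparisons.*

*Proof.* **Case $\bar\mu\ge n^{-1/2}$.** We run the geometric schedule of [9, 15] with the directions from Algorithm 1. Set
$$
\eta=\bar\mu/8,\qquad R_t=(1-\eta^2)^{t/2}R,\qquad\lambda_t=\bar\mu R_t/10^5,\qquad x_{t+1}=x_t-\eta R_tv_t .
$$
Here $v_t$ is the output for $F(\xi)=f(x_t+\lambda_t\xi)$ and $L=\lceil C_1\log\frac{nk}{\bar\mu\delta}\rceil$.

Assume inductively that $d:=\|x_t-x^*\|\le R_t$. If $d<R_t/2$, then $\|x_{t+1}-x^*\|\le5R_t/8\le R_{t+1}$ for any unit $v_t$.

If $d\ge R_t/2$, then (1) shows that $f$ descends toward $B(x^*,\bar\mu d/2)$ on $B(x_t,\lambda_t)$. With probability at least $1-e^{-L}$, Theorem 1 gives
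$$
\langle v_t,x^*-x_t\rangle\le500\lambda_t+\frac d{100n}-\frac{\bar\mu d}4\le-\eta d .
$$
It follows that
$$
\|x_{t+1}-x^*\|^2\le d^2-2\eta^2R_td+\eta^2R_t^2\le(1-\eta^2)R_t^2,
$$
since the middle expression increases in $d$ on $[R_t/2,R_t]$. Thus $O(k\bar\mu^{-2})$ steps suffice, and a union bound finishes this case.

**Case $\bar\mu<n^{-1/2}$.** It suffices to halve $R$ with failure probability $\delta/k$ and repeat $k$ times. Apply Lemma 1 and Theorem 2 with $\varepsilon=\bar\mu R/100$. The returned list contains a point $m^*$ with $\|m^*-x^*\|\le\bar\mu R/50$.

By Example 1, the listed point of least value need not be close to $x^*$, so we select differently. Say that $m$ *beats* $m'$ if
$$
f\big(\tfrac23m+\tfrac13m'\big)<f\big(\tfrac13m+\tfrac23m'\big).
$$
Suppose $m'$ is listed and $\|m'-m^*\|\ge R/4$. For $x$ in the middle third of $[m^*,m']$ and $u\in\partial^\circ f(x)$,
$$
\langle u,x-m^*\rangle\ge\|u\|\,\bar\mu R\Big(\frac1{12}-\frac1{50}-\frac1{50}\Big)>0 .
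$$
By (1), $m^*$ beats $m'$.

Choose any listed point that beats every listed point at distance at least $R/4$ from it. The point $m^*$ qualifies. Two points cannot beat each other, so the chosen point is within $R/4$ of $m^*$, and hence within $R/2$ of $x^*$. The selection costs at most $T^2$ comparisons. ∎

**Remark 2.** In the second case, a crude lower bound on $\bar\mu$ suffices, since it enters only through a logarithm. The smallest window has relative radius $e^{-O(nL)}$, so no infinitesimal differences are used. The inequalities in the proof of Theorem 2 also tolerate errors of one percent in the normalized centroid and covariance. Computing these by random walks [3, 18] makes the method polynomial-time in real arithmetic.

Finally, the polynomial factors in Theorem 3 cannot be improved.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that the following holds for $n\ge1/c_0$ and $\bar\mu\le c_0$. Let $x_0=0$ and $R=1$. Suppose that a randomized algorithm makes at most $T$ comparisons between points of $B(0,3)$. Suppose also that, for every $f$ satisfying Assumption 1, it finds a point within $1/10$ of $x^*$ with probability at least $2/3$. Then $T\ge c_0\,n\min\{n,\bar\mu^{-2}\}/\log n$.*

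*Proof.* See Appendix B. ∎

## 4. Conclusion

We have shown that a positive inverse condition number yields linear convergence from comparisons alone. Up to logarithmic factors, a constant-factor contraction costs $n\min\{n,\bar\mu^{-2}\}$ comparisons. The proof rests on finding a flat piece of a rough level set at a cost polylogarithmic in its surface area.

We have not optimized the constants or the power of the logarithm, and we make no claim of practical efficiency. Our lower bound concerns a single contraction. Extending it to $k$ contractions, and finding the exact logarithmic factors, remain open.

## Appendix A. Proof for Theorem 1

Since $L\ge\max\{L_0,\log n\}$, we have $K,N\le e^{2L}$. A Brownian motion in $\mathbb R^n$ started at $0$ leaves $B(0,1/4)$ before time $2\sigma_0^2$ with probability at most
$$
2n\,e^{-K^2/(64n)}\le e^{-K}. \tag{5}
$$

### A.1. The sublevel set

Fix $x_{\rm ref}\in U$, and let $E_0=\{x\in U:F(x)\le F(x_{\rm ref})\}$. Let $E$ be the union of all segments $[x,y]$ with $x\in E_0$ and $\|y-y_0\|<\rho$. This set is Borel, being the union of $E_0$ and an open set. It is star-shaped about every such $y$, and the descent property gives $E\cap U=E_0$.

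We extend $h$ to $\mathbb R^n$ as the indicator of the complement of $E$. A trial that uses this extension agrees with the actual trial until the latter is abandoned.

Let $X=c+\sigma z$ and $\|y-y_0\|<\rho$. The function $\lambda\mapsto h(y+e^\lambda(X-y))$ is nondecreasing. Differentiating the Gaussian density gives
$$
0\le\frac d{d\lambda}\,\mathbb E\,h\big(y+e^\lambda(X-y)\big)=\mathbb E\Big[h\big(y+e^\lambda(X-y)\big)\Big(\frac{\langle z,c-y\rangle}\sigma+\|z\|^2-n\Big)\Big]\le\frac{\|c-y\|}\sigma+\sqrt{2n}. \tag{6}
$$
At $\lambda=0$, the first inequality yields $\langle g,y-c\rangle\le\sigma\sqrt{2n}$. Taking the supremum over $y$, we obtain
$$
\langle g,y_0\rangle+\rho\|g\|\le1\qquad\text{whenever }\|c\|\le1/2,\ \sigma\le\sigma_0. \tag{7}
$$

Now let $W$ be a Brownian motion under $\mathbb P$, with filtration $\mathcal F_t$, and put $c_t=\int_0^t\sigma_a\,dW_a$. Given $\mathcal F_t$, the limit $c_\infty$ has the law of $c_t+\sigma_tz$. Write $p_t,g_t,b_t,s_t$ for the quantities of the window $(c_t,\sigma_t)$, and let $I_t=I(p_t)$. The next lemma is our bound on surface area.

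**Lemma 4.** $\mathbb E\,I_K\le e^{6L-K/2}$.

*Proof.* Let $X,X'$ be conditionally independent samples of the window $(c_K,\sigma_K)$. Each has the law of $\sigma_0z$. By (5), $\|X-X'\|\le e^{-K/2}$ except with probability $e^{-K}$.

Put $a=2e^{-K/2}/\rho$. If this distance bound holds and $X\in E$, then
$$
y_0+\frac{X'-y_0}{1+a}=\frac1{1+a}X+\frac a{1+a}\Big(y_0+\frac{X'-X}a\Big)\in E .
$$
By (6), the probability that this point lies in $E$ while $X'$ does not is at most $a(Ke^L+\sqrt{2n})$. Therefore
$$
\mathbb E\min\{p_K,1-p_K\}\le\mathbb P\big(h(X)\ne h(X')\big)\le2e^{-K}+2a\big(Ke^L+\sqrt{2n}\big)\le e^{5L-K/2}.
$$
The function $I$ is concave, symmetric about $1/2$, and increasing on $[0,1/2]$. By Jensen's inequality and (3), $\mathbb E I_K\le I(e^{5L-K/2})\le e^{5L-K/2}\sqrt K$. ∎

### A.2. The zoom

Call a window *flat* if $\|c\|\le1/2$, $|b|\le3$, and $1-s^2\le1/n$.

**Lemma 5.** *With probability at least $1/3$, Steps 1–3 end in a flat window after at most $CnL^5$ queries, all in $U$.*

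*Proof.* Each level set of $F$ meets each ray from $y_0$ at most once, so it has measure zero. Hence the rank of $F(x_{\rm ref})$, under the initial Gaussian conditioned on $U$, is uniform. By (5), $x_{\rm ref}\in U$ and $|b_0|\le1$ with probability at least $2/3$. Fix such an $x_{\rm ref}$.

*An ideal zoom.* We have $dp_t=\langle g_t,dW_t\rangle$, while $I'=-\Phi^{-1}$ and $I''=-1/I$. Define
$$
\Delta_t=\frac12\int_0^t(1-s_a^2)\,da,\qquad M_t=e^{t/2-\Delta_t}\,\frac{I_t}{I_0}.
$$
Itô's formula gives $dM_t=-M_tb_t\langle g_t/I_t,dW_t\rangle$. Since $0<M_t\le2e^{K/2}$ on $[0,K]$, the process $M$ is a martingale.

Let $d\mathbb P^*=M_K\,d\mathbb P$, and take $\tau$ independent of the path. By Jensen's inequality and Lemma 4,
$$
\mathbb E^*\Delta_K\le\log\mathbb E^*e^{\Delta_K}=\log\frac{e^{K/2}\,\mathbb EI_K}{I_0}\le7L . \tag{8}
$$
Consequently, $\mathbb P^*(1-s_\tau^2>1/n)\le14nL/K=0.014$.

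*The ideal zoom stays near the boundary.* By Itô's formula and Girsanov's theorem,
$$
db_t=\langle g_t/I_t,dW_t^*\rangle-\tfrac12s_t^2b_t\,dt
$$
for a $\mathbb P^*$-Brownian motion $W^*$. Thus $\psi(b_t)$ has drift $\frac12s_t^2\big(\psi''(b_t)-b_t\psi'(b_t)\big)$. We apply this, with localization, to three nonnegative functions.

First, take $\psi(b)=b^2$. This gives $\mathbb E^*\int_0^Ks_t^2b_t^2\,dt\le K+1$, so
$$
\mathbb P^*\big(s_\tau^2\ge1/2,\ |b_\tau|>3\big)\le0.23 .
$$

Second, take $\psi(b)=\int_0^b(2\Phi-1)/\varphi$, whose drift is $s_t^2\le1$. Choose $\bar b>0$ with $\psi(\bar b)=100K$. Let $\zeta$ be the first time that $|b_t|=\bar b$, or $K$ if this is earlier. Then
$$
\mathbb P^*(\zeta<K)\le\frac{\psi(1)+K}{100K}\le0.02 .
$$
Integrating over $[\bar b-1/\bar b,\bar b]$ shows that $\psi(\bar b)\ge1/(C\bar b\,\varphi(\bar b))$. Hence $\bar b\le C\sqrt L$ and $1/\varphi(\bar b)\le CK\sqrt L$.

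Third, take $\psi=1/\varphi$, whose drift is $s_t^2/(2I_t)$. Together with (8), this gives
$$
\mathbb E^*\int_0^\zeta\frac{dt}{I_t}=\mathbb E^*\int_0^\zeta\frac{s_t^2+(1-s_t^2)}{I_t}\,dt\le\frac{2+14L}{\varphi(\bar b)}\le CnL^{5/2}.
$$
Since $K/\tau_0$ is an integer, the offset $\tau\bmod\tau_0$ of the grid is uniform. Therefore
$$
\mathbb E^*\sum_{j:\,t_j<\zeta}\frac1{I_{t_j}}\le\frac1{I_0}+\frac{CnL^{5/2}}{\tau_0}\le CnL^{7/2}.
$$
Apply Markov's inequality to this sum with failure probability $0.02$. Also, by (5) and the bound on $M_K$, the path leaves $B(0,1/2)$ with $\mathbb P^*$-probability at most $2e^{-K/2}$. Altogether, the event
$$
\mathcal G=\Big\{(c_\tau,\sigma_\tau)\text{ is flat},\quad\max_j\|c_{t_j}\|\le\tfrac12,\quad\sum_{j<J}\frac1{I_{t_j}}\le CnL^{7/2}\Big\}
$$
has $\mathbb P^*(\mathcal G)\ge0.71$.

*The algorithm is close to the ideal zoom.* Fix $\tau$. By Lemma 3, the accepted centers have the law of $(c_{t_j})_j$ under
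$$
d\mathbb Q=\prod_{j<J}\frac{I_{t_{j+1}}}{\mathbb E[I_{t_{j+1}}\mid\mathcal F_{t_j}]}\,d\mathbb P .
$$
Put $\delta_j=\Delta_{t_{j+1}}-\Delta_{t_j}\in[0,\tau_0/2]$. On $\mathcal F_\tau$, the definition of $M$ gives
$$
\frac{d\mathbb Q}{d\mathbb P^*}=\prod_{j<J}\frac{e^{\delta_j}}{\mathbb E^*[e^{\delta_j}\mid\mathcal F_{t_j}]}.
$$
Using $\log x\le x-1$ and (8), we find
$$
\mathrm{KL}(\mathbb P^*\,\|\,\mathbb Q)\le\mathbb E^*\sum_j(e^{\delta_j}-1-\delta_j)\le\mathbb E^*\sum_j\delta_j^2\le\frac{\tau_0}2\cdot7L=0.0035 .
$$
By Pinsker's inequality, the total variation distance is below $0.05$. So the algorithm realizes $\mathcal G$ with probability at least $0.66$.

*The cost.* Since $M$ is a martingale, a proposal at step $j$ is accepted with probability at least
$$
\mathbb E[I_{t_{j+1}}\mid\mathcal F_{t_j}]\ge e^{-\tau_0/2}I_{t_j}.
$$
Given the accepted centers, the number of proposals at step $j$ is geometric with mean at most $2/I_{t_j}$. On $\mathcal G$, the total is therefore at most $N_1=\lceil CnL^{7/2}\rceil$, except with probability $0.05$.

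By Lemma 3, $\mathbb E\min\{\kappa,N_1^2\}\le CL^{3/2}$ and $N_1\mathbb P(\kappa>N_1^2)\le0.01$. So the first $N_1$ values of $\kappa$ sum to at most $CnL^5$, except with probability $0.02$.

Finally, by (5), the first $CnL^5$ Gaussian displacements all have norm at most $1/4$, except with probability $0.01$. On $\mathcal G$, this keeps every query in $U$. The overall success probability is at least $\frac23\cdot0.58>\frac13$. ∎

### A.3. The estimate

Consider one round of Step 4 in an arbitrary window, conditionally on the past. Since $\mathbb EH=\Phi(\beta)$ and $\mathbb E[Hz]=\varphi(\beta)w$, the estimates $\hat p$ and $\hat g$ are unbiased. Direct integration gives $1\le Z\le2+\log n\le2L$. Hence $|Y_i|\le2L$, and the sampling density is at most $n$.

Let $\chi=\mathbb E[Y_1^2]/L$. We have $\mathbb EY_1^2=Z\,\mathbb E[\omega\mathbf 1\{h\ne H\}]$ and $\omega\le|\ell|+n^{-1}\mathbf 1\{|\ell|\le1/n\}$. It follows that
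$$
\chi\le2\min\{1,\ D(w,\beta)+n^{-2}\}. \tag{9}
$$

We claim that, for any fixed unit vector $a$, with probability at least $1-e^{-5L}$,
$$
|\hat p-p|,\ \ |\langle\hat g-g,a\rangle|\ \le\ \theta\Big(\sqrt{\chi/n}+\frac1n\Big),\qquad\theta:=\frac C{\sqrt L}. \tag{10}
$$
To see this, replace $Y_i\langle z_i,a\rangle$ by zero when $|\langle z_i,a\rangle|>\sqrt{24L}$. This changes some summand with probability at most $2Nne^{-12L}$, and it changes the mean by at most $e^{-12L}$. The new summands are bounded by $CL^{3/2}$ and have variance at most $24L^2\chi$. Bernstein's inequality, with failure probability $e^{-6L}$, bounds their average deviation by
$$
C\big(\sqrt{L^3\chi/N}+L^{5/2}/N\big).
$$
Since $N=nL^4$, this proves the claim for $\hat g$. The argument for $\hat p$ is the same without truncation. Taking $L_0$ large makes $\theta$ as small as we need.

**Lemma 6.** *Starting from a flat window, Steps 4–5 return a vector with probability at least $0.6$.*

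*Proof.* Let $w^*=g/\|g\|$. Expanding (2) around $(w^*,b)$ gives
$$
D(w,\beta)\le I(p)(1-s)+\|w-w^*\|^2+(\beta-b)^2 .
$$
In a flat window, $I(p)(1-s)\le0.4/n$ and $\|g\|\ge\varphi(3)/\sqrt2>0.003$.

Suppose that (10) holds for all coordinate vectors in all rounds. Then in each round
$$
\|\hat g-g\|\le\theta(\sqrt\chi+n^{-1/2})\le3\theta .
$$
Since $|b|\le3$, the updated pair is well defined, and its value of $D$ is at most $0.4/n+C\theta^2(\chi+1/n)$. By (9), the next round has
$$
\chi_{\rm next}\le\frac2n+\frac\chi4 .
$$
After $L$ updates, $\chi\le3/n$. In the last round, Markov's inequality gives $\frac1N\sum_iY_i^2\le10L/n$ with probability at least $0.7$, and (10) gives $\|\hat g\|\ge1/500$.

The failures of (10) and the queries outside $U$ have total probability below $0.1$, by a union bound and (5). ∎

### A.4. Completing the proof

By Lemmas 5 and 6, if $C_0$ is large enough, each trial returns with probability at least $1/5$. All $20L$ trials fail with probability at most $e^{-4L}$.

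It remains to show that a returned vector is correct, whether or not its window is flat. Consider the last round of a trial.

If $\chi>20/n$, apply Chernoff's lower-tail bound to $Y_i^2\in[0,4L^2]$. The test is passed with probability at most $\exp(-N\chi/(32L))\le e^{-5L}$.

If $\chi\le20/n$, apply (10) to the direction of $y_0$ and to the coordinate vectors. Except with probability $(n+1)e^{-5L}$,
$$
|\langle\hat g-g,y_0\rangle|\le\frac{6\theta\|y_0\|}n,\qquad\|\hat g-g\|\le6\theta .
$$
If the test is passed, then $\|c\|\le1/2$ and $\|\hat g\|\ge1/500$, so $\|g\|\ge\|\hat g\|/2$. Inequality (7) now gives
$$
\langle v,y_0\rangle\le\frac{1-\rho\|g\|+6\theta\|y_0\|/n}{\|\hat g\|}\le500-\frac\rho2+\frac{3000\,\theta\,\|y_0\|}n,
$$
which implies (4). The total failure probability is at most $e^{-4L}+20L(n+1)e^{-5L}\le e^{-L}$. The comparison count is enforced by the algorithm. ∎

## Appendix B. Proof for Theorem 4

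We hide $k$ independent directions and bound the posterior mean of their sum. A quantity of this kind is also used for convex functions in [21].

**The functions.** Let $k=\lfloor\min\{n/16,(32\bar\mu)^{-2}\}\rfloor$, which is at least $2000$ if $c_0$ is small. Let $\theta=1/(4\sqrt k)$ and $\eta=\theta2^{-T}/(400k)$. Let $A$ have independent rows $a_1,\dots,a_k$, each distributed as $z/\sqrt n$. For large $n$, we have $\mathbb E\|A\|^2\le4$, and all singular values of $A$ lie in $[1/2,2]$ with probability at least $0.99$ [5].

On that event, let $x^*$ be the least-norm solution of $\langle a_i,x^*\rangle=2\theta$ for $i\le k$. Then $\|x^*\|\le1$. Choose continuous, piecewise linear, strictly decreasing functions $\psi_i$ with $\psi_i(\theta)=0$ that map $[-6,\theta-\eta]$ into $(k-i+1,k-i+2)$. Define
$$
f(x)=\max\Big\{\tfrac15\|x-x^*\|,\ \max_i\psi_i(\langle a_i,x\rangle)\Big\}.
$$
Its minimizer is $x^*$. At $x\in B(x^*,4)\setminus\{x^*\}$, the $i$th piece is active only if $\langle a_i,x\rangle<\theta$. In that case,
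$$
\langle-a_i,x-x^*\rangle\ge\theta\ge\bar\mu\,\|a_i\|\,\|x-x^*\| .
$$
The angle inequality and the strict positivity of the inner product are preserved by positive combinations. Hence $f$ satisfies Assumption 1.

**An idealized run.** Let $i(x)$ be the first index with $\langle a_i,x\rangle<\theta$. In the idealized run, a point with smaller $i(x)$ is declared worse. For equal indices, the point with smaller $\langle a_{i(x)},x\rangle$ is declared worse. If a queried point has no such index, the run stops and outputs that point.

Until the run stops, these answers agree with $f$ unless some $\langle a_i,x\rangle$ lies in $[\theta-\eta,\theta]$. For fixed random bits, the decision tree contains at most $2^{T+1}$ query points. A centered Gaussian density is at most $2/\theta$ on this interval. So this exception has probability at most $0.01$.

Put $\bar a=k^{-1/2}\sum_ia_i$. A point that stops the run has $\langle\bar a,x\rangle\ge1/4$. So does any point within $1/10$ of $x^*$, since $\langle\bar a,x^*\rangle=1/2$ and $\|\bar a\|\le2$. Replace any output outside $B(0,3)$ by $0$. By averaging, we can fix the random bits so that the idealized output $\hat x$ satisfies
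$$
\mathbb P\big(\langle\bar a,\hat x\rangle\ge1/4\big)\ge0.6 .
$$

**The information bound.** Simulate each comparison one bit at a time. Test the constraints in order to find $i(x)$ and $i(x')$. If the indices coincide, reveal one more bit. Given the past, each bit depends on a single $a_i$. The full transcript $\Pi$ takes at most $(2(k+1)^2)^T$ values, so its entropy satisfies $\mathcal H\le T\log(2(k+1)^2)$.

Given any partial transcript, the $a_i$ are independent, and the next bit changes only one posterior mean. The martingales of posterior means are therefore orthogonal.

Given $\Pi$, each $a_i$ is conditioned on a set of some measure $q_i$, and $\prod_iq_i$ is the probability of that transcript. The inequality preceding (3) yields
$$
\mathbb E\,\big\|\mathbb E[\bar a\mid\Pi]\big\|^2=\frac1k\sum_i\mathbb E\,\big\|\mathbb E[a_i\mid\Pi]\big\|^2\le\frac2{nk}\,\mathbb E\sum_i\log\frac1{q_i}=\frac{2\mathcal H}{nk}.
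$$
Conditional independence also gives
$$
\mathbb E\operatorname{Var}\big(\langle\bar a,\hat x\rangle\mid\Pi\big)\le\frac{\mathbb E\|A\hat x\|^2}k\le\frac{36}k .
$$
Combining these bounds,
$$
\frac{0.6}{16}\le\mathbb E\langle\bar a,\hat x\rangle^2\le\frac{18\mathcal H}{nk}+\frac{36}k .
$$
Since $k\ge2000$, we obtain $\mathcal H\ge nk/1000$. Hence $T\ge nk/\big(1000\log(2(k+1)^2)\big)$, which proves the theorem. ∎
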